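# On the splitting of nondifferentiable operators whose divided differences have small jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hernández and Rubio analysed secant-like methods under a condition that allows the divided differences of an operator $H$ to have jumps. The condition holds if $H=F+G$, where $F$ has a uniformly continuous derivative and $G$ is Lipschitz. We prove that the converse holds for all operators of a Banach space into itself if and only if the space is finite-dimensional. In dimension $n$, if the Lipschitz constant of $G$ must be comparable to the jump, the worst-case Lipschitz constant of $F'$ has exact order $n$, $\sqrt n$ and $\log n$ for the sum, Euclidean and maximum norms. It has order at least $\log n/\log\log n$ for every norm. In $\ell_2(\ell_1)$ we construct operators with arbitrarily small jumps, the other constants being fixed, that stay at a fixed uniform distance from all Fréchet differentiable operators on the unit ball. Finally, we give equations for which the secant-like methods converge locally with an arbitrarily small factor, while no $C^1$ splitting makes the modified Newton method a local contraction uniformly in the right-hand side.

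*Keywords:* Divided difference; Secant method; Nondifferentiable operator; Smooth approximation

## 1. Introduction

There are two standard ways of treating an equation

$$H(x)=0 \tag{1}$$

in a Banach space when $H$ is not differentiable. The older one starts from a splitting

$$H=F+G, \tag{2}$$

with $F$ differentiable, and applies the modified Newton method

$$x_{n+1}=x_n-F'(x_n)^{-1}H(x_n). \tag{3}$$

Its convergence theorems (see [1,20,21]) ask that $F'$ be Lipschitz or Hölder continuous and that $G$ have a small Lipschitz constant.

The other way uses divided differences of the whole operator. Hernández and Rubio [10] studied the iterations

$$y_n=\lambda x_n+(1-\lambda)x_{n-1},\qquad x_{n+1}=x_n-[y_n,x_n;H]^{-1}H(x_n),\qquad \lambda\in[0,1], \tag{4}$$

under the condition

$$\|[x,y;H]-[v,w;H]\|\leqslant\omega(\|x-v\|,\|y-w\|), \tag{5}$$

where $\omega$ is continuous and nondecreasing, and the *jump* $\omega(0,0)$ may be positive.

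Their problem is posed in the form (2), but (5) mentions no splitting. This leaves open what (5) has gained. Is every operator that satisfies (5) a smooth operator plus a Lipschitz term of size comparable to $\omega(0,0)$? If so, the two theories concern the same operators, and the advantage of (4) over (3) observed in [10] comes only from the choice of $F$.

In the present paper we answer this question for operators $H:X\to X$. It suffices to consider $\omega(u,v)=\varepsilon+k(u+v)$.

- In dimension $n$ there is always a splitting with $\operatorname{Lip}G=O(\varepsilon)$ and $F'$ Lipschitz. The worst-case ratio $\operatorname{Lip}F'/k$ has order $n$, $\sqrt n$ and $\log n$ in $\ell_1^n$, $\ell_2^n$ and $\ell_\infty^n$. No norm gives an order below $\log n/\log\log n$ (Theorem 3.1).
- In every infinite-dimensional Banach space, some operator satisfying (5) has no splitting with $G$ Lipschitz and $F'$ uniformly continuous on bounded sets (Theorem 4.1 and Corollary 4.2).
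- In $\ell_2(\ell_1)$, for $k=1$ and every $\varepsilon>0$, some operator satisfying (5) is at uniform distance at least $1/8$ from every Fréchet differentiable operator on the unit ball (Theorem 4.3).

The closest earlier work that we know concerns uniform approximation of Lipschitz maps by smooth ones. There are positive results of Lasry and Lions [14] and Hájek and Johanis [9], and obstructions due to Kurzweil [13], Bonic and Frampton [5] and Wells [19]. Tsar'kov [18] found a Lipschitz map between Hilbert spaces that is not a uniform limit of maps with uniformly continuous derivative. Our question is different, since the distance to the smooth maps has to be compared with the jump and not with the Lipschitz constant. Lemma 2.3 connects the two problems, while Theorem 4.3 needs a separate construction.

The last section compares (3) and (4) on two examples, taking all $C^1$ splittings into account.

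## 2. Preliminaries

All spaces are real, $B$ is the open unit ball of $X$, and $\operatorname{Lip}_\Omega$ is the Lipschitz constant on $\Omega$. The letter $c$ denotes positive absolute constants.

A divided difference of $H$ is a family of bounded linear operators such that

$$[x,y;H](x-y)=H(x)-H(y).$$

As in condition (IV) of [10], we allow $x=y$. By the Hahn–Banach theorem, a vector $h\neq0$ can be sent to any vector $r$ by an operator of norm $\|r\|/\|h\|$. Thus a Lipschitz map $G$ has a divided difference of norm at most $\operatorname{Lip}G$. Adding $\int_0^1F'(y+t(x-y))\,dt$ to it, we see that $F+G$ satisfies (5) with $\omega(0,0)=2\operatorname{Lip}G$ whenever $F'$ is uniformly continuous.

**Definition 2.1.** Let $\varepsilon,k>0$. An operator $H:X\to X$ belongs to $\mathcal D(\varepsilon,k)$ if it has a divided difference such that

$$\|[x,y;H]-[v,w;H]\|\leqslant\varepsilon+k(\|x-v\|+\|y-w\|),\qquad x,y,v,w\in X. \tag{6}$$

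Condition (5) implies (6) for every $\varepsilon>\omega(0,0)$. Indeed, if $\omega(\delta,\delta)\leqslant\varepsilon$, subdividing the segment from $(x,y)$ to $(v,w)$ gives $k=\varepsilon/\delta$. Also, replacing $H(x)$ by $k\varepsilon^{-2}H(\varepsilon x/k)$ takes $\mathcal D(\varepsilon,k)$ onto $\mathcal D(1,1)$.

**Definition 2.2.** The space $X$ has $(C,\Lambda)$-splittings if, for all $\varepsilon,k>0$, every $H\in\mathcal D(\varepsilon,k)$ has the form (2) with $\operatorname{Lip}G\leqslant C\varepsilon$ and $\operatorname{Lip}F'\leqslant\Lambda k$.

We shall use the elementary fact that $G$ is $L$-Lipschitz on a convex open set if $\limsup_{h\to0}\|G(x+h)-G(x)\|/\|h\|\leqslant L$ at each of its points.

Fix $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=e^*(e)=1$, and put $X_0=\ker e^*$.

**Lemma 2.3.** *Let $b:X\to X$ satisfy $\sup\|b\|\leqslant1$ and $\operatorname{Lip}b\leqslant1$. For $M\geqslant2$, put*

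$$H_M(x)=\cos(Me^*(x))\,b(x).$$

*Then $H_M\in\mathcal D(2,M^2)$, with divided differences of norm at most $M+1$. If $H_M=F+G$ on $\Omega$, then $\Phi(z)=F(z)-F(z+\frac{\pi}{2M}e)$ satisfies*

$$\|\Phi(z)-b(z)\|\leqslant\frac{\pi}{2M}\operatorname{Lip}_\Omega G$$

*at every $z\in X_0$ where it is defined.*

**Proof.** Let $\phi(x)=\cos(Me^*(x))$, with its integral divided difference, and take $\|[x,y;b]\|\leqslant1$. Set

$$[x,y;H_M]h=([x,y;\phi]h)\,b(x)+\phi(y)[x,y;b]h.$$

This is a divided difference of norm at most $M+1$. It satisfies (5) with

$$\omega(u,v)=2+Mu+\tfrac12M^2(u+v)\leqslant2+M^2(u+v).$$

The last assertion follows from $H_M(z)-H_M(z+\frac\pi{2M}e)=b(z)$ for $z\in X_0$. □

The next lemma gives two obstructions to smoothing. The first is the usual link between smoothness and Rademacher type. The second is a quantitative form of the phenomenon in [18]. From now on, $\theta_i$ are independent symmetric random signs.

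**Lemma 2.4.** *Let $D$ be an open ball of $X_0$ with centre $0$ and radius in $(1,\infty]$. Suppose that $\Phi:D\to X$ satisfies $\|\Phi-b\|\leqslant\eta$ and $\|\Phi'(x)-\Phi'(y)\|\leqslant\mu(\|x-y\|)$ on $D$, with $\mu$ nondecreasing.*

(a) *If $b(x)=\min\{\|x\|,1\}e$, the vectors $x_i$ belong to $X_0$, and all the sums $\sum\pm x_i$ lie in $D$, then*

$$\mathbb E\min\Big\{\Big\|\sum\theta_ix_i\Big\|,1\Big\}\leqslant2\eta+\sum\|x_i\|\,\mu(\|x_i\|).$$

(b) *Let $1\leqslant p<\infty$, and let $J:\ell_p^m\to X_0$ and $P:X\to\ell_p^m$ be linear, with $PJ=I$, $\|J\|\leqslant1$ and $\|P\|\leqslant\gamma$. Put $a=m^{-1/p}$ and $\tau(u)_i=\min\{|u_i|,a\}$. If $b=\gamma^{-1}J\circ\tau\circ P$, then*

$$1\leqslant\gamma^2\big(2\eta+\mu(m^{-1/p})\big).$$

*In both cases $\sup\|b\|\leqslant1$ and $\operatorname{Lip}b\leqslant1$.*

**Proof.** The bounds on $b$ are immediate. Both parts use

$$\|\Phi(x+h)+\Phi(x-h)-2\Phi(x)\|\leqslant2\|h\|\mu(\|h\|).$$

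Averaging over one sign at a time gives $\|\mathbb E\Phi(\sum\theta_ix_i)-\Phi(0)\|\leqslant\sum\|x_i\|\mu(\|x_i\|)$, and (a) follows.

For (b), let $\Psi=\gamma P\circ\Phi\circ J$, so that $\|\Psi-\tau\|_p\leqslant\gamma^2\eta$ on the closed unit ball. Let the $u_i$ be independent and equal to $0,a,-a$ with probabilities $\frac12,\frac14,\frac14$. Put $s_i=1$ if $u_i\ne0$ and $s_i=-1$ otherwise. Then $\|u\|_p\leqslant1$, the vector $w=s/(ma)$ has dual norm one, and $\mathbb E\langle w,\tau(u)\rangle=\frac12$.

If $u'$ denotes $u$ with its $i$th coordinate replaced by zero, then

$$\mathbb E\,s_i\Psi_i(u)=\tfrac14\mathbb E\big(\Psi_i(u'+ae_i)+\Psi_i(u'-ae_i)-2\Psi_i(u')\big)\leqslant\tfrac12\gamma^2a\mu(a).$$

Summing over $i$, we get $\frac12-\gamma^2\eta\leqslant\mathbb E\langle w,\Psi(u)\rangle\leqslant\frac12\gamma^2\mu(a)$. □

The following minimum principle is classical (see [5,6]).

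**Lemma 2.5.** *If a real function $\varphi$ is Fréchet differentiable near the ball $\|z\|\leqslant a$ of $\ell_1$, then $\inf_{\|z\|=a}\varphi(z)\leqslant\varphi(0)$.*

**Proof.** Passing to $\arctan\varphi$, we may assume that $\varphi$ is bounded. Let $t>0$ and $g=\varphi-t\|\cdot\|$. Ekeland's principle gives a point $z$ of the ball such that $g(z)\leqslant g(0)$ and $g(y)\geqslant g(z)-\frac t2\|y-z\|$ throughout the ball. If $\|z\|<a$, then for all small $s>0$ and all $i$,

$$\varphi(z+se_i)+\varphi(z-se_i)-2\varphi(z)\geqslant t(s-2|z_i|).$$

Since $z_i\to0$, this contradicts Fréchet differentiability at $z$. Hence $\|z\|=a$ and $\varphi(z)\leqslant\varphi(0)+ta$. □

We also need four known results. The type 2 constant of a space is the least $T$ such that $\mathbb E\|\sum\theta_ix_i\|^2\leqslant T^2\sum\|x_i\|^2$ for all finite families.

(I) Every sum $S=\sum\theta_ix_i$ satisfies $\mathbb E\|S\|^2\leqslant2(\mathbb E\|S\|)^2$ [15].

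(II) An $n$-dimensional space with type 2 constant $T$ has a subspace 2-isomorphic to $\ell_2^m$ with $m\geqslant cn^{c/T^2}$. Indeed, the space has cotype $q=O(T^2)$ with an absolute constant [11], and therefore has such a subspace with $m\geqslant cn^{2/q}$ [7].

(III) An operator from a subspace of such a space into a Hilbert space extends to the whole space, with its norm multiplied by at most $cT$ [16].

(IV) An infinite-dimensional Banach space either contains 2-isomorphic copies of every $\ell_1^m$, or contains uniformly isomorphic and uniformly complemented copies of every $\ell_2^m$ [8,17].

## 3. A splitting result in finite dimension

**Theorem 3.1.** *Let $X$ be a normed space of dimension $n\geqslant3$.*

(i) *$X$ has $(2,4n)$-splittings. Moreover, $\ell_2^n$ has $(2,4\sqrt n)$-splittings and $\ell_\infty^n$ has $(50,\,138(2+\log n))$-splittings.*

(ii) *If $X$ has $(C,\Lambda)$-splittings with $C\geqslant1$, then*

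$$C^2\Lambda\geqslant c\,\frac{\log n}{\log\log n}.$$

*For $X=\ell_1^n$, $\ell_2^n$ and $\ell_\infty^n$, the right-hand side can be replaced by $cn$, $c\sqrt n$ and $c\log n$, respectively.*

**Proof.** In (i) we may assume that $\varepsilon=k=1$.

*Step 1: general and Euclidean norms.* Let $\chi$ be the uniform probability density on $\frac12B$, and put $F=H*\chi$ and $G=H-F$. By (6), $H-H(\cdot-z)$ is 2-Lipschitz for $\|z\|\leqslant\frac12$. Hence $\operatorname{Lip}G\leqslant2$.

The operator $H$ is locally Lipschitz, and $\|H'(z)-[x,x;H]\|\leqslant1+2\|z-x\|$ wherever $H'(z)$ exists. Since $F'=H'*\chi$ and $\chi(\cdot+h)-\chi$ has integral zero,

$$\|F'(x+h)-F'(x)\|\leqslant(2+2\|h\|)\,\|\chi(\cdot+h)-\chi\|_{L^1}.$$

For $\|h\|<1$, two balls of radius $\frac12$ whose centres differ by $h$ share a ball of radius $\frac12(1-\|h\|)$. So the $L^1$ norm is at most $2(1-(1-\|h\|)^n)\leqslant2n\|h\|$.

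In the Euclidean case, integration along lines parallel to $h$ bounds it by $4\|h\|V_{n-1}/V_n\leqslant2\sqrt n\|h\|$, where $V_n$ is the volume of the unit ball. Letting $h\to0$ proves the first two assertions.

*Step 2: the maximum norm.* It is enough to split each component $f$ of $H$. We use envelopes as in [14], followed by an insertion argument of Ilmanen type (compare [4,12]). The insertion is made with a modulus that also controls $\operatorname{Lip}G$.

Put $A(x)=[x,x;f]$ and $a_x(y)=f(x)+A(x)(y-x)$. By (6),

$$|f(y)-a_x(y)|\leqslant\|y-x\|+\|y-x\|^2\leqslant\tfrac14+2\|y-x\|^2. \tag{7}$$

Let $p=2+\log n$ and $\psi(z)=\|z\|_p^2$. Then $\|z\|\leqslant\|z\|_p\leqslant\exp(1)\|z\|$. The standard smoothness inequality of $\ell_p$ and the triangle inequality give

$$\psi(z+h)-\psi(z)-\psi'(z)h\leqslant\min\big\{(p-1)\|h\|_p^2,\ 4\|z\|_p\|h\|_p+\|h\|_p^2\big\}. \tag{8}$$

Define

$$U(y)=\inf_x\big\{a_x(y)+\tfrac14+3\psi(y-x)\big\},\qquad\rho(h)=23\min\{p\|h\|^2,\ \|h\|+\|h\|^2\}.$$

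By (7), the expression in the infimum is at least $f(y)+\psi(y-x)$, and it equals $f(y)+\frac14$ at $x=y$. Thus $f\leqslant U\leqslant f+\frac14$, and the infimum may be restricted to $\|y-x\|_p\leqslant\frac12$.

Below, $Z$ denotes any random vector with mean zero and finitely many values. Applying (8) for these $x$, we obtain

$$\mathbb EU(y+Z)\leqslant U(y)+\mathbb E\rho(Z). \tag{9}$$

Let $\mathcal S$ be the set of real functions $g\leqslant U$ such that

$$\mathbb Eg(y+Z)\geqslant g(y)-\mathbb E\rho(Z)\quad\text{for all }y\text{ and }Z.$$

The same construction applied to $-f$ gives an element of $\mathcal S$ between $f-\frac14$ and $f$. Therefore the pointwise supremum $F$ of $\mathcal S$ belongs to $\mathcal S$, and $|F-f|\leqslant\frac14$.

For fixed $Z$, the function $y\mapsto\mathbb EF(y+Z)-\mathbb E\rho(Z)$ also belongs to $\mathcal S$. Indeed, it is an average of translates of $F$ minus a constant, and it lies below $U$ by (9). It is thus at most $F$, and we conclude that

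$$|\mathbb EF(y+Z)-F(y)|\leqslant\mathbb E\rho(Z).$$

Taking $Z$ with the two values $h$ and $-th$, where $t>0$, gives

$$\big|F(y-th)-F(y)+t\big(F(y+h)-F(y)\big)\big|\leqslant\rho(th)+t\rho(h).$$

Since $F$ is locally bounded, the case $\|h\|=1$ shows that it is locally Lipschitz. At a point of differentiability, dividing by $t$ and letting $t\to0$ yields

$$|F(y+h)-F(y)-F'(y)h|\leqslant\rho(h)\quad\text{for all }h. \tag{10}$$

These points are dense and $F'$ is locally bounded on them. Passing to limits, we find that $F$ is differentiable and satisfies (10) everywhere.

For $\|v\|=\|h\|$, three applications of (10) give

$$|(F'(y+h)-F'(y))v|\leqslant\rho(h)+\rho(v)+\rho(h+v)\leqslant138p\|h\|^2.$$

Hence $\operatorname{Lip}F'\leqslant138p$. Next, (7) and (10) for increments of norm one, together with $|F-f|\leqslant\frac14$, give $\|F'(y)-A(y)\|\leqslant2+46+\frac12$. Using (7) and (10) again as $h\to0$, we obtain $\operatorname{Lip}(f-F)\leqslant50$. This proves (i).

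*Step 3: the lower bounds.* Put $K=20C^2\Lambda$ and let $0<\eta\leqslant1$. Lemma 2.3, with $M=\pi C/\eta$, shows that each $b$ considered there lies within $\eta$, on $X_0$, of a map $\Phi$ with

$$\operatorname{Lip}\Phi'\leqslant2\Lambda M^2\leqslant K/\eta^2.$$

Let $S=\sum\theta_ix_i$ be a sum in $X_0$ with $\mathbb E\|S\|^2=1$. By (I) and the inequality $\min\{t,1\}\geqslant t-t^2/4$, Lemma 2.4(a) with $\eta=\frac18$ gives

$$\frac1{\sqrt2}-\frac14\leqslant\frac14+64K\sum\|x_i\|^2.$$

So the type 2 constant $T$ of $X_0$ satisfies

$$1\leqslant T^2\leqslant320K. \tag{11}$$

Similarly, Lemma 2.4(b) with $\eta=1/(4\gamma^2)$ gives

$$m^{1/p}\leqslant32\gamma^6K. \tag{12}$$

For $X=\ell_p^n$, take $X_0=\ell_p^{n-1}$. If $p=1$ or $2$, apply (12) with $\gamma=1$ and $m=n-1$. If $p=\infty$, then $X_0$ contains $\ell_1^r$ isometrically for $r=\lfloor\log_2(n-1)\rfloor$. Hence $T^2\geqslant r$, and (11) applies.

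For an arbitrary norm, take the subspace of $X_0$ given by (II). By (III), and since $X_0$ is 2-complemented in $X$, we can use (12) with $p=2$ and $\gamma=O(T)$. Together with (11), this gives

$$cn^{c/K}\leqslant m=O(K^8).$$

Thus $K\log(640K)\geqslant c\log n$, which completes the proof. □

**Remark.** The maximum norm, which is the one used in [10], is therefore the best of all norms for splitting, up to a factor $\log\log n$. We do not know whether this factor can be removed.

## 4. Two nonsplitting results

**Theorem 4.1.** *Let $X$ be an infinite-dimensional Banach space. There is $c_X>0$ such that, for every $0<\varepsilon\leqslant\frac18$, some $H\in\mathcal D(\varepsilon,1)$ has the following property. If $H=F+G$ on $B$ and $F'$ is uniformly continuous on $B$, then*

$$\operatorname{Lip}_BG\geqslant c_X\sqrt\varepsilon.$$

*The divided differences of $H$ can be taken of norm at most $\frac12$.*

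**Proof.** We first find a bounded Lipschitz map $b:X\to X$ which, on some ball $D$ of $X_0$ centred at zero, is not a uniform limit of maps with uniformly continuous derivative. Let $\eta$ and $\mu$ be the error and the modulus of such an approximation, so that $\mu(0+)=0$. We apply (IV) to $X_0$.

In the first case, for every $m$ there are $x_1,\dots,x_m\in X_0$ of norm at most $1/m$ whose signed sums all have norm at least $\frac12$. For the map $b$ of Lemma 2.4(a), we get $\frac12\leqslant2\eta+\mu(1/m)$. Hence $\eta\geqslant\frac14$.

In the second case, Lemma 2.4(b) provides maps $b_m$ with $p=2$ and with $\gamma$ independent of $m$. Choose a bounded sequence $z_m\in X_0$ with mutual distances at least 4, and put

$$b(x)=\sum_m\min\{1,(2-\|x-z_m\|)_+\}\,b_m(x-z_m).$$

Each term is 2-Lipschitz, and at most one is nonzero at any point. So $b$ is bounded and Lipschitz. Let $D$ contain the balls of radius 2 about the $z_m$. The proof of Lemma 2.4(b) uses $b$ only on the closed unit ball, so it applies around each $z_m$. It gives $1\leqslant\gamma^2(2\eta+\mu(m^{-1/2}))$ for all $m$, whence $\eta\geqslant1/(2\gamma^2)$.

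After rescaling, we may assume that $\sup\|b\|\leqslant1$, $\operatorname{Lip}b\leqslant1$ and $D=\frac12B\cap X_0$, and that every approximation has error at least some $\eta_0>0$.

Let $M=\sqrt{2/\varepsilon}\geqslant4$ and $H=M^{-2}H_M$. By Lemma 2.3, $H\in\mathcal D(\varepsilon,1)$, with divided differences of norm at most $(M+1)/M^2<\frac12$. Since $\pi/(2M)<\frac12$, the same lemma applied to $M^2F+M^2G$ gives $\eta_0\leqslant\frac12\pi M\operatorname{Lip}_BG$. □

**Corollary 4.2.** *A Banach space $X$ is finite-dimensional if and only if every $H:X\to X$ satisfying* (5) *is the sum of a Lipschitz operator and an operator whose derivative is uniformly continuous on bounded sets.*

**Proof.** Step 1 in the proof of Theorem 3.1 gives the splitting in every finite dimension.

Conversely, let $\mathcal D$ be the union of the classes $\mathcal D(t,t)$, with the norm

$$\|H\|_{\mathcal D}=\|H(0)\|+\inf\big(\|[0,0;H]\|+t\big).$$

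The infimum is over all $t$ and all divided differences satisfying (6) with $\varepsilon=k=t$. This space is complete, because an absolutely convergent series can be summed together with its divided differences.

Since $\operatorname{Lip}_{RB}H\leqslant(1+2R)\|H\|_{\mathcal D}$, the elements whose derivative is uniformly continuous on bounded sets form a closed subspace $\mathcal F$. The Banach space of Lipschitz operators embeds continuously in $\mathcal D$.

If every $H$ splits, the open mapping theorem gives splittings with $F\in\mathcal F$ and $\operatorname{Lip}G\leqslant C\|H\|_{\mathcal D}$. Subtracting affine parts and rescaling, we get $\operatorname{Lip}G\leqslant C\varepsilon$ for all $H\in\mathcal D(\varepsilon,1)$. In infinite dimension this contradicts Theorem 4.1. □

**Remark.** Uniform continuity cannot be omitted from Theorem 4.1. In a separable Hilbert space, every $L$-Lipschitz operator is a uniform limit of $C_0L$-Lipschitz operators of class $C^1$, for a constant $C_0$ [9]. A standard gluing (compare [3]) then gives a $C^1$ splitting.

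Indeed, let $H\in\mathcal D(1,1)$. Take a locally finite partition of unity by Lipschitz $C^1$ functions $\psi_j$, $j\geqslant1$, supported in open unit balls with centres $x_j$. On the $j$th ball, $H_j=H-[x_j,x_j;H]$ is 3-Lipschitz. Extend it by radial projection, and approximate the extension within $2^{-j}/(1+\operatorname{Lip}\psi_j)$ by a $3C_0$-Lipschitz map $g_j$ of class $C^1$. Then $G=\sum\psi_j(H_j-g_j)$ has $\operatorname{Lip}G\leqslant4+3C_0$, and $H-G$ is of class $C^1$.

The bound in Theorem 4.1 still tends to zero with $\varepsilon$. Since a zero jump forces differentiability [10, Lemma 2.3], one might expect a small jump to force closeness to a differentiable operator. This is false in $\ell_2(\ell_1)$, the $\ell_2$-sum of countably many copies of $\ell_1$.

**Theorem 4.3.** *Let $X=\ell_2(\ell_1)$. For every $\varepsilon>0$ there is $H\in\mathcal D(\varepsilon,1)$, with divided differences of norm at most $\frac12$, such that every Fréchet differentiable $F:B\to X$ satisfies*

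$$\sup_B\|H-F\|\geqslant\tfrac18,\qquad\operatorname{Lip}_B(H-F)\geqslant\tfrac14.$$

**Proof.** We build a convex function with $m$ small kinks along each branch of a tree. They are met one after another, so their effects accumulate although the jump stays small.

*Step 1: the tree.* Fix $m\geqslant2$ with $3/\sqrt m\leqslant\varepsilon$. Let $\Sigma\subset\ell_\infty$ be the countable set of finitely supported sequences with entries in $\{-1,0,1\}$. We regard its elements as letters. Words of length less than $m$ are called nodes, and words of length $m$ are called leaves. We index the summands of $X$ by the nodes, so that $\|x\|^2=\sum_v\|x_v\|_1^2$.

For a leaf $\sigma=(s_1,\dots,s_m)$, write $\sigma|j=(s_1,\dots,s_j)$ and define

$$L_\sigma(x)=\frac1{\sqrt m}\sum_{j=0}^{m-1}\langle s_{j+1},x_{\sigma|j}\rangle,\qquad h_\sigma=\frac1{\sqrt m}\sum_{j=1}^m u_{\sigma|j}.$$

Here $(u_w)$ is an orthonormal family, indexed by words, in an auxiliary Hilbert space with norm $|\cdot|$. Thus $\|L_\sigma\|\leqslant1$ and $|h_\sigma|=1$.

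For finitely supported real weights $d=(d_\sigma)$, put $L_d=\sum d_\sigma L_\sigma$ and $h_d=\sum d_\sigma h_\sigma$. Let $d(w)$ be the sum of the $d_\sigma$ over the leaves that begin with $w$. Then

$$\|L_d\|^2\leqslant\frac1m\sum_v\Big(\sum_{s\in\Sigma}|d(vs)|\Big)^2=|h_d|^2+\frac1m\sum_v\sum_{s\ne s'}|d(vs)|\,|d(vs')|.$$

Two distinct leaves separate at exactly one node. Therefore

$$\|L_d\|^2\leqslant|h_d|^2+\frac1m\Big(\sum_\sigma|d_\sigma|\Big)^2. \tag{13}$$

*Step 2: the function.* Let $p$ range over the finitely supported probability weights on the leaves, and set

$$g_x(p)=L_p(x)-\tfrac12|h_p|^2,\qquad f(x)=\sup_pg_x(p).$$

The function $f$ is convex and 1-Lipschitz, and

$$f(0)\leqslant0,\qquad f(x)\geqslant L_\sigma(x)-\tfrac12\quad\text{for every leaf }\sigma. \tag{14}$$

Suppose that $g_x(p)\geqslant f(x)-\delta$ and $g_y(q)\geqslant f(y)-\delta$. By the parallelogram identity,

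$$\tfrac12\big(g_x(p)+g_x(q)\big)+\tfrac18|h_{p-q}|^2=g_x\big(\tfrac{p+q}2\big)\leqslant g_x(p)+\delta.$$

Adding the corresponding inequality at $y$ gives $|h_{p-q}|^2\leqslant2L_{p-q}(x-y)+8\delta$. Inserting this in (13) and solving the quadratic inequality, we obtain

$$\|L_p-L_q\|\leqslant2\|x-y\|+\sqrt{8\delta+4/m}.$$

For each $x$, choose a maximizing sequence along which $L_p$ has a weak* limit $\xi(x)$. This is possible because $X$ is separable. Then $\xi(x)$ is a subgradient of $f$ at $x$, and weak* lower semicontinuity of the norm gives

$$\|\xi(x)\|\leqslant1,\qquad\|\xi(x)-\xi(y)\|\leqslant2\|x-y\|+2/\sqrt m. \tag{15}$$

*Step 3: the divided difference.* Given $x$ and $y$, put $z_i=y+\frac im(x-y)$. By convexity, $f(z_{i+1})-f(z_i)$ lies between $\xi(z_i)(x-y)/m$ and $\xi(z_{i+1})(x-y)/m$. Hence, for some $t=t(x,y)\in[0,1]$, the functional

$$[x,y;f]=\frac1m\sum_{i=0}^{m-1}\xi(z_i)+\frac tm\big(\xi(x)-\xi(y)\big)$$

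sends $x-y$ to $f(x)-f(y)$. It is a convex combination of the $\xi(z_i)$, so its norm is at most one. By (15), it satisfies (5) with

$$\omega(u,v)=2/\sqrt m+4/m+2(u+v).$$

Consequently $H(x)=\frac12f(x)e$ belongs to $\mathcal D(\varepsilon,1)$, with divided differences of norm at most $\frac12$.

*Step 4: the distance to differentiable operators.* Let $\varphi=e^*\circ F$, and fix $0<r<1$ and $\delta>0$. We choose points $w_j$ and letters $s_j$ successively, starting from $w_0=0$.

Suppose that $j<m$ and that $w_j$ has norm $r\sqrt{j/m}$ and is supported on words of length less than $j$. Apply Lemma 2.5 to $z\mapsto\varphi(w_j+z)$ on the summand indexed by $(s_1,\dots,s_j)$, with radius $r/\sqrt m$. All the points involved lie in $B$. By continuity, there is a finitely supported $z$ in this summand such that

$$\|z\|_1=r/\sqrt m,\qquad\varphi(w_j+z)\leqslant\varphi(w_j)+\delta.$$

Put $w_{j+1}=w_j+z$ and $s_{j+1}=\operatorname{sign}z$.

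At the end, the leaf $\sigma=(s_1,\dots,s_m)$ satisfies $L_\sigma(w_m)=r=\|w_m\|$, while $\varphi(w_m)\leqslant\varphi(0)+m\delta$. For $G=H-F$, it follows from (14) that

$$\|G(w_m)-G(0)\|\geqslant\tfrac12\big(r-\tfrac12\big)-m\delta.$$

Letting $\delta\to0$ and $r\to1$ proves both inequalities. □

**Remark.** Theorem 4.3 resembles the result of Astala and Tylli [2] that a set can be almost weakly compact without being close to a weakly compact set. We do not know whether an analogue holds in Hilbert space for operators $F$ with uniformly continuous derivative. Nor do we claim that the exponent $\frac12$ in Theorem 4.1 is optimal.

## 5. Applications

We compare (3) and (4) on the equations $H(x)=H(x^*)$, where $x^*$ ranges over a convex open set $\Omega$.

Suppose that (6) holds on $\Omega$ and that $\|[x,y;H]^{-1}\|\leqslant\beta$. Writing $H(x_n)-H(x^*)=[x^*,x_n;H](x_n-x^*)$, we see that (4) satisfies

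$$\|x_{n+1}-x^*\|\leqslant\beta\big(\varepsilon+k\|y_n-x^*\|\big)\|x_n-x^*\|. \tag{16}$$

If $\beta\varepsilon<1$, it therefore converges locally, for every $x^*$ and every $\lambda$, with asymptotic factor at most $\beta\varepsilon$.

For $F\in C^1(\Omega)$ with invertible derivative, the corresponding one-step factor of (3) is

$$Q(F)=\sup_{x^*\in\Omega}\ \limsup_{h\to0}\frac{\big\|h-F'(x^*+h)^{-1}\big(H(x^*+h)-H(x^*)\big)\big\|}{\|h\|}.$$

The supremum over $x^*$ is essential. For a single equation, one could take $F$ equal to a divided difference at the unknown solution.

If $\Omega=X$ is finite-dimensional and $2\beta\varepsilon<1$, the splitting in Step 1 of Theorem 3.1 has $\|F'(x)-[x,x;H]\|\leqslant2\varepsilon$. Hence $Q(F)\leqslant2\beta\varepsilon/(1-2\beta\varepsilon)$, and the two methods have comparable guarantees for small jumps. The examples show that this fails in infinite dimension.

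### 5.1. *Example 1*

Let $X=C[0,1]\times\mathbb C$, regarded as a real space with norm $\|x\|_\infty+|z|$. For $0<\tau\leqslant1/(8\pi)$, consider

$$H(x,z)=\big(x,\ \exp(i\pi\|x\|_\infty)\,z\big),\qquad\Omega=\{(x,z):|z|<\tau\}.$$

The operators $A(x)(h,\zeta)=(h,\exp(i\pi\|x\|_\infty)\zeta)$ are surjective isometries, and $A$ is $\pi$-Lipschitz. Moreover,

$$\|H(x,z)-H(x',z')-A(x)(x-x',z-z')\|\leqslant\pi|z'|\,\|x-x'\|_\infty. \tag{17}$$

So $H$ has a divided difference within $\pi\tau$ of $A(x)$. It satisfies (6) on $\Omega$ with $\varepsilon=2\pi\tau$ and $k=\pi$, and we can take $\beta=8/7$. By (16), the factor of (4) is less than $8\tau$.

We claim that $Q(F)\geqslant1$ for every $C^1$ splitting with invertible derivative.

Suppose that $Q(F)<1$, and put $\Gamma=F'(x,z)^{-1}$. From (17),

$$\|I-\Gamma A(x)\|\leqslant Q(F)+\pi|z|\,\|\Gamma\|.$$

Since $\|\Gamma\|=\|\Gamma A(x)\|$, this gives $\|\Gamma\|<3$. Hence there is $0<\delta<\tau$, independent of $x$, such that $\|I-\Gamma A(x)\|\leqslant1$ for $|z|\leqslant\delta$.

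Apply this bound to $w=(w_1,w_2)=A(x)^{-1}F'(x,z)(0,1)$. We get $\|w-(0,1)\|\leqslant\|w\|$, that is, $|w_2-1|\leqslant|w_2|$. Thus

$$\operatorname{Re}\Big(\exp(-i\pi\|x\|_\infty)\,\frac{\partial}{\partial t}F_2(x,t)\Big)\geqslant\frac12,\qquad0\leqslant t\leqslant\delta.$$

The differentiable function $\varphi(x)=\operatorname{Re}(F_2(x,0)-F_2(x,\delta))$ is then at most $-\delta/2$ at zero and at least $\delta/2$ on the unit sphere. Since $C[0,1]$ contains $\ell_1$ isometrically, this contradicts Lemma 2.5.

### 5.2. *Example 2*

The domain in Example 1 becomes thin as the jump decreases. For a fixed domain, take $\Omega=B$ and $H=I+N$, where $N$ is an operator from Theorem 4.1 or Theorem 4.3. Then $k=1$ and $\beta=2$, so the factor of (4) is at most $2\varepsilon$.

If $Q=Q(F)<1$, then at each $x\in B$,

$$\limsup_{h\to0}\frac{\|H(x+h)-H(x)-F'(x)h\|}{\|h\|}\leqslant Q\|F'(x)\|.$$

Since $\operatorname{Lip}H\leqslant\frac32$, it follows that $\|F'(x)\|\leqslant\frac32+Q\|F'(x)\|$, and so

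$$\operatorname{Lip}_B(H-F)\leqslant\frac{3Q}{2(1-Q)}.$$

We now apply the two theorems to the splitting $N=(F-I)+(H-F)$. In every infinite-dimensional Banach space, Theorem 4.1 gives $Q(F)\geqslant c_X'\sqrt\varepsilon$ whenever $F'$ is uniformly continuous, with $c_X'>0$ independent of $\varepsilon$. In $\ell_2(\ell_1)$, Theorem 4.3 gives $Q(F)\geqslant\frac17$ for every $C^1$ splitting, however small $\varepsilon$ is.
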